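\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm,geometry}

\newtheorem{thm}{\textbf{Theorem}}
\newtheorem{lem}{\textbf{Lemma}}
\newtheorem{cor}{\textbf{Corollary}}
\newtheorem{remark}{\textbf{Remark}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\td}{\operatorname{td}}
\newcommand{\spn}{\operatorname{span}}

\title{\bf\Large When Do Spliced Counts Alone Determine RNA Velocity?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{On the Mathematics of RNA Velocity II}, Li, Wang, Yang and Zhou construct a gene-shared latent time from gene-specific times, each inferred from the unspliced and spliced counts of one gene. We ask whether the unspliced counts are still needed once the time is shared. For the deterministic splicing model we give three answers, all up to the origin and unit of time. (1) In the model without switching, the exact spliced abundances of $d$ genes in $n\ge3$ cells generically determine the cell times, their direction and the velocities if and only if $(n-5)(d-1)\ge4$. (2) With switching, Gaussian or Poisson noise, and any unknown non-atomic law of cell times, the distribution of spliced counts determines the velocity, provided that two genes show both relaxation modes, have different pairs of rates, and do not have all their rates in a set $\{\lambda,2\lambda,3\lambda\}$. The last condition cannot be dropped. (3) With arbitrary unknown size factors, three on-stage genes with nonzero amplitudes and rationally independent rates determine the relative velocities. The proofs combine Ax's theorem on exponential functions with the symmetry between cells.
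\end{abstract}

\section{Introduction}

Single-cell RNA sequencing observes each cell once and records no developmental time. RNA velocity \cite{LaManno} extracts a direction of change from the lag between unspliced and spliced transcripts. In the dynamical version of the method \cite{Bergen}, a kinetic model is fitted to the two counts of each gene, which gives every gene its own latent times. These are defined only up to a gene-specific scale \cite{Li1}. Li, Wang, Yang and Zhou \cite{Li2} fix the scales by requiring all genes to agree on one time per cell, and solve the resulting optimization problems by the Perron--Frobenius theorem. Shared times are also used in UniTVelo \cite{Gao} and Chronocell \cite{Fang}. All these methods take both counts as input.

Without a kinetic model, a snapshot does not determine the dynamics \cite{Weinreb}. Methods that dispense with unspliced counts therefore bring in other information: TFvelo \cite{TFvelo} uses regulation by transcription factors, and noSpliceVelo \cite{Mahajan} uses the relation between the mean and variance of expression. Recent identifiability results for regulatory networks \cite{Meng} take the time-parametrized trajectories as known.

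In mathematical terms, the spliced data are several sums of exponentials with unknown rates, sampled at common unknown times. When the sampling points are known, minimal sample sizes are available for exponential sums \cite{Cuyt} and for general analytic models \cite{Sontag}. Unknown sampling points have been studied for polynomial and bandlimited signals under constraints on the points \cite{Elhami}, and algorithmically for fully observed linear systems \cite{Huang}. We know of no uniqueness theorem for the present situation, in which the times are unconstrained and half of the state is hidden. Counting equations does not settle the matter, since an overdetermined model can be generically two-to-one. Sums of nine sixth powers of ternary linear forms are an example \cite{COV}.

We show that agreement between genes, which serves in \cite{Li2} to fix one constant per gene, can replace the unspliced measurements altogether for the purpose of identification. Our results are as follows.
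\begin{itemize}
\item \textbf{Number of cells and genes.} For exact data and the model without switching, generic uniqueness holds if and only if $(n-5)(d-1)\ge4$ (Theorem~\ref{thm:count}). The minimal designs are nine cells with two genes, seven with three, and six with five. The two designs with $(n-5)(d-1)=3$ have open sets of data that can be fitted with the cells in opposite orders.
\item \textbf{Exceptional rates.} For whole trajectories, with switching allowed, genericity is replaced by an explicit condition on two genes. If both show their two relaxation modes and their pairs of rates differ, only rates in the ratios $1:2:3$ can cause an ambiguity (Theorem~\ref{thm:curve}). This gives identifiability under noise with an unknown non-atomic law of cell times.
\item \textbf{Size factors.} If each cell is observed only up to a positive factor, three on-stage genes with nonzero amplitudes and rationally independent rates still fix the time parametrization (Theorem~\ref{thm:size}).
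\end{itemize}

Our main tool is Ax's theorem \cite{Ax}. We use it through a predimension, a device due to Hrushovski and developed for exponential fields by Zilber and Kirby; see \cite{Kirby}. The step specific to our problem is that permutations of the cells reduce the minimization of the predimension to a short count.

Sections 2, 3 and 4 treat the three results in turn, and Section 5 discusses their limits. Two lemmas and the negative parts of Theorem~\ref{thm:count} are proved in the Appendix.

\section{Gene-shared time from finitely many cells}

\subsection{Problem setup}

As in \cite{Li2}, the genes $g=1,\dots,d$ obey
\begin{equation}\label{eq:model}
\dot u_g=\alpha_g(t)-\beta_gu_g,\qquad \dot s_g=\beta_gu_g-\gamma_gs_g,
\end{equation}
where $\beta_g,\gamma_g>0$ and $\alpha_g$ is piecewise constant. The RNA velocity is $v=\dot s$. In this section no gene switches during the sampled period, either in the true model or in a competing fit. Then each $s_g$ is a \emph{profile}, that is, a function
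\begin{equation}\label{eq:profile}
s_g(t)=\begin{cases}a_{g0}+a_{g1}e^{-\lambda_{g1}t}+a_{g2}e^{-\lambda_{g2}t},&\lambda_{g1}\ne\lambda_{g2},\\
a_{g0}+(a_{g1}+a_{g2}t)e^{-\lambda_{g1}t},&\lambda_{g1}=\lambda_{g2},\end{cases}
\end{equation}
with positive rates $\{\lambda_{g1},\lambda_{g2}\}=\{\beta_g,\gamma_g\}$. The amplitudes $a_{gk}$ encode $\alpha_g$ and the initial conditions. We allow arbitrary real amplitudes, which only strengthens uniqueness statements. Conversely, adding a large constant to a profile makes $\alpha_g,u_g,s_g$ positive on a bounded period, so our counterexamples for this model can be made physically admissible.

A \emph{configuration} $\xi$ consists of the parameters of $d$ profiles and the times $t_1,\dots,t_n$ of $n$ cells. We observe only the matrix
$$S(\xi)=\big(s_g(t_c)\big)_{cg}\in\R^{n\times d}.$$
Two configurations are \emph{equivalent} if they differ by a change of clock,
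\begin{equation}\label{eq:clock}
\tilde t_c=\kappa t_c+t_0,\qquad \tilde s_g(\kappa t+t_0)=s_g(t),\qquad\kappa>0 .
\end{equation}
We call $\xi$ \emph{identifiable} if every configuration with the same data is equivalent to it. In that case the data determine the order of the cells, the ratios of the time intervals between them, and all velocities up to one positive factor. They cannot tell which of the two rates of a gene is the splicing rate. This is the flip-flop ambiguity of pharmacokinetics, and it does not affect $v$.

A property is \emph{generic} if it holds outside a closed set of measure zero. If $t_1\neq t_2$, we can use \eqref{eq:clock} to normalize $t_1=0$ and $t_2=\pm1$. The number of remaining unknowns is $p=5d+n-2$, and
\begin{equation}\label{eq:excess}
nd-p=(n-5)(d-1)-3.
\end{equation}

We will use three known facts. Here $\td$ denotes transcendence degree over $\R$.
\begin{itemize}
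\item[(F1)] Let $x_1,\dots,x_M$ be analytic functions on a connected open subset of $\R^q$ with coordinates $\xi$, linearly independent over $\Q$ modulo constants. Then
$$\td\R(\xi,x_1,\dots,x_M,e^{x_1},\dots,e^{x_M})\ge M+q.$$
Indeed, Ax \cite[Theorem 3]{Ax} proves $\td\R(x,e^x)\ge M+r$, where $r$ is the generic rank of the Jacobian of $x$. A suitable set of $q-r$ coordinates varies freely on the generic level sets of $x$, and is therefore algebraically independent over $\R(x,e^x)$.
\item[(F2)] Call a set or map \emph{definable} if it is first-order definable in $(\R,+,\cdot,<,\exp)$. This structure is o-minimal and has analytic cell decomposition \cite{Wilkie,DM}. In particular, a definable set with empty interior has closure of measure zero. Also, from a definable family of nonempty sets indexed by a nonempty open set, one can select a point analytically on some ball; see \cite{Dries} for definable choice and dimension.
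\item[(F3)] By Rolle's theorem, a nonzero function $\sum_iP_i(t)e^{\mu_it}$, with real polynomials $P_i$ and distinct real $\mu_i$, has fewer than $\sum_i(1+\deg P_i)$ real zeros.
\end{itemize}

\subsection{Identifiability through a predimension inequality}

\begin{thm}[Sharp number of cells and genes]\label{thm:count}
Let $n\ge3$ and $d\ge1$.
\begin{itemize}
\item[(i)] If $(n-5)(d-1)\ge4$, a generic configuration is identifiable.
\item[(ii)] If $(n-5)(d-1)=3$, there is a nonempty open set of configurations whose data have a second exact fit with the cells in the opposite order.
\item[(iii)] If $(n-5)(d-1)\le2$, a generic configuration has arbitrarily close exact fits whose times are not an affine function of the true times.
\end{itemize}
\end{thm}

In (i) the competing fit is arbitrary. It need not be generic or close to the truth. Parts (ii) and (iii) are proved in Appendix~\ref{app:B}. For the rest of this subsection we assume $(n-5)(d-1)\ge4$, so that $n\ge6$ and $nd>p$.

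We regard the coordinates of a configuration with $t_1=0$, $t_2=1$ as variables, using the first formula in \eqref{eq:profile}. Let $E_\Z$ and $E$ be the spans over $\Z$ and $\Q$ of the $m=2d(n-1)$ functions $\lambda_{gk}t_c$ with $c\ge2$. Put $X_{cgk}=e^{-\lambda_{gk}t_c}$, so that $X_{1gk}=1$, and let $X_{gk}$ be the vector $(X_{cgk})_{c=1}^n$. By (F1), the $p+m$ generators of
$$K=\R(\xi,\ X_{cgk}:c\ge2)$$
are algebraically independent. In particular, any three rows of the matrix $(\bm1,X_{g1},X_{g2})$ are linearly independent over $K$.

For a $\Q$-subspace $\Lambda\subset E$, let $F_\Lambda\subset K$ be the field generated over $\R$ by the entries of $S$ and by $x,e^x$ for $x\in\Lambda\cap E_\Z$. Define the predimension
$$\delta(\Lambda)=\td F_\Lambda-\dim\Lambda .$$

\begin{lem}\label{lem:delta}
We have $\delta(E)=p$, and $\delta(\Lambda)>p$ for every proper subspace $\Lambda\subset E$.
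\end{lem}

\begin{proof}
\emph{Step 1: reduction to symmetric subspaces.} The field $F_{\Lambda+\Lambda'}$ is algebraic over the compositum $F_\Lambda F_{\Lambda'}$, and $F_{\Lambda\cap\Lambda'}\subset F_\Lambda\cap F_{\Lambda'}$. Hence
$$\delta(\Lambda+\Lambda')+\delta(\Lambda\cap\Lambda')\le\delta(\Lambda)+\delta(\Lambda').$$
The minimizers of $\delta$ are thus closed under intersection, and there is a smallest one, $\Lambda_0$. It suffices to show that $\Lambda_0=E$ and $\delta(E)=p$.

Before normalization, $E_\Z$ is spanned by the functions $\lambda_{gk}(t_c-t_{c'})$. These and the entries of $S$ are invariant under \eqref{eq:clock}, so $\delta$ may equally be computed in the unnormalized variables. There, permuting the cells is a change of variables that preserves $E_\Z$ and permutes the entries of $S$. It preserves $\delta$, and therefore $\Lambda_0$.

Let $V$ be the $\Q$-span of the $2d$ rates, and let $U=\{\ell\in V:\ell\cdot(t_2-t_1)\in\Lambda_0\}$. By symmetry, any other pair of cells defines the same $U$. Each $x\in\Lambda_0$ has the form $\sum_c\ell_ct_c$ with $\ell_c\in V$ and $\sum_c\ell_c=0$. Subtracting from $x$ its image under the transposition of $c$ and $c'$ gives $(\ell_c-\ell_{c'})(t_c-t_{c'})\in\Lambda_0$. Thus $\ell_c-\ell_{c'}\in U$, and averaging over $c'$ gives $\ell_c\in U$. In normalized variables this means
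$$\Lambda_0=\Lambda_U:=\spn_\Q\{\ell t_c:\ell\in U,\ c\ge2\}.$$

\emph{Step 2: the contribution of the data.} Let $U\subset V$ be any subspace, of codimension $j$. Start from $F^0=\R(x,e^x:x\in\Lambda_U\cap E_\Z)$ and adjoin the columns of $S$ in order. All derivatives in this step are formal partial derivatives with respect to the generators of $K$.

The derivations $\partial/\partial a_{gk}$, $k=0,1,2$, kill $F^0$ and the earlier columns, and map column $g$ to $\bm1,X_{g1},X_{g2}$. So every column raises the transcendence degree by at least $3$.

Put $U_0=U$ and $U_g=U_{g-1}+\spn_\Q(\lambda_{g1},\lambda_{g2})$. Since $U_d=V$, at least $j/2$ genes satisfy $U_g\ne U_{g-1}$. For such a gene choose a linear form $\chi:V\to\Q$ that vanishes on $U_{g-1}$ but not on $U_g$, and set
$$D_c=\sum_{h,k}\chi(\lambda_{hk})X_{chk}\frac{\partial}{\partial X_{chk}},\qquad c=2,\dots,n.$$
These derivations also kill $F^0$ and the earlier columns. The image of column $g$ under $D_c$ has exactly one nonzero entry, namely $\sum_k\chi(\lambda_{gk})a_{gk}X_{cgk}$ in row $c$. Together with $\bm1$, these images are $n$ independent vectors. So this column raises the transcendence degree by $n$.

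\emph{Step 3: counting.} If $U=0$, every column contributes $n$, and $\delta(\Lambda_U)=nd>p$. If $U\ne0$, then $F^0$ contains $U$, the times $t_3,\dots,t_n$, and $\dim\Lambda_U$ multiplicatively independent monomials in the $X_{cgk}$. Hence
$$\delta(\Lambda_U)\ge(2d-j)+(n-2)+3d+(n-3)\frac j2=p+\frac{(n-5)j}{2}.$$
This exceeds $p$ for $j>0$, and gives $\delta(E)\ge p$ for $j=0$. Finally, $\delta(E)\le\td K-m=p$.
\end{proof}

We also need the following lemma, proved in Appendix~\ref{app:A}.

\begin{lem}\label{lem:monomial}
Let $n\ge6$ and $R=\R(X_{chk}^{1/N}:c\ge2,\ 1\le h\le d,\ k=1,2)$ for a positive integer $N$. Let $Z\in R^n$ satisfy $Z_1=1$, and suppose that each $Z_c$ is a nonzero constant times a Laurent monomial in the generators. If $Z$ lies in the $R$-span of $\bm1,X_{g1},X_{g2}$, then $Z$ is one of these three vectors.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:count}(i)]
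The set of non-identifiable configurations is definable. By (F2), it suffices to show that it has empty interior. Suppose otherwise. After exchanging cells 1 and 2 if necessary, there is a ball $\Omega\subset\R^p$ of non-identifiable configurations with $t_1=0$ and $t_2=1$. We may assume that on $\Omega$ the rows of $S$ are distinct and $\lambda_{g1}\ne\lambda_{g2}$.

By (F2), after shrinking $\Omega$ there is an analytic map $\xi\mapsto\tilde\xi$ such that $\tilde\xi$ is inequivalent to $\xi$ and
$$S(\tilde\xi)=S(\xi),\qquad\tilde t_1=0,\qquad\tilde t_2=\pm1.$$
We may also assume that each gene of $\tilde\xi$ uses the same case of \eqref{eq:profile} throughout $\Omega$.

\emph{Step 1: the two fits have the same space of exponents.} Let $\tilde E$ be the $\Q$-span of the $m$ functions $\tilde\lambda_{gk}\tilde t_c$, $c\geq2$, on $\Omega$, and let $\tilde m\le m$ be its dimension modulo constants. Put $\tilde X_{cgk}=e^{-\tilde\lambda_{gk}\tilde t_c}$ and $\tilde K=\R(\tilde\xi,\tilde X_{cgk})$. Then $\td\tilde K\le p+\tilde m$.

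Set $\Lambda=E\cap(\tilde E+\R)$. The entries of $S$ lie in $\tilde K$, so every element of $F_\Lambda$ is algebraic over $\tilde K$. Therefore
$$\td K\tilde K\le\td\tilde K+\td K-\td F_\Lambda\le 2p+m+\tilde m-\dim\Lambda-\delta(\Lambda).$$
On the other hand, $E+\tilde E$ has dimension $m+\tilde m-\dim\Lambda$ modulo constants, so (F1) gives
$$\td K\tilde K\ge p+m+\tilde m-\dim\Lambda.$$
Thus $\delta(\Lambda)\le p$, and $\Lambda=E$ by Lemma~\ref{lem:delta}. It follows that $\tilde m=m$ and $\tilde E+\R=E+\R$. In particular $\tilde\lambda_{g1}\ne\tilde\lambda_{g2}$, and each $\tilde X_{cgk}$ is a positive constant times a monomial with rational exponents in the variables $X$.

\emph{Step 2: they have the same exponents.} By Step 1, the vectors $\tilde X_{gk}$ do not depend on the amplitudes of $\xi$. Differentiate the identity
\begin{equation}\label{eq:column}
a_{g0}\bm1+a_{g1}X_{g1}+a_{g2}X_{g2}=\tilde a_{g0}\bm1+\tilde a_{g1}\tilde X_{g1}+\tilde a_{g2}\tilde X_{g2}
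\end{equation}
on $\Omega$ with respect to $a_{g0},a_{g1},a_{g2}$. This shows that $\bm1,X_{g1},X_{g2}$ lie in the span of $\bm1,\tilde X_{g1},\tilde X_{g2}$ at every point. The first three vectors are independent by (F3), so the two spans are equal.

By Cramer's rule, the coefficients of $\tilde X_{gk}$ in the basis $\bm1,X_{g1},X_{g2}$ belong to a field $R$ as in Lemma~\ref{lem:monomial}. That lemma and the equality of the spans give $\{\tilde X_{g1},\tilde X_{g2}\}=\{X_{g1},X_{g2}\}$. After relabelling the two rates where necessary,
$$\tilde\lambda_{gk}\tilde t_c=\lambda_{gk}t_c\quad\text{for all }c,g,k.$$
Take $c=2$. Since rates are positive, we obtain $\tilde t_2=1$ and $\tilde\lambda_{gk}=\lambda_{gk}$. Then $\tilde t_c=t_c$ for all $c$, and \eqref{eq:column} gives equality of the amplitudes. This contradicts the choice of $\tilde\xi$.
\end{proof}

The theorem justifies a least squares fit of the spliced matrix alone. Call a configuration \emph{standard} if $t_1=0$, $|t_2|=1$ and $\lambda_{g1}<\lambda_{g2}$ for all $g$.

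\begin{cor}\label{cor:stable}
Let $(n-5)(d-1)\ge4$. Let $\xi$ be a generic standard configuration, and let $\Theta$ be a compact set of standard configurations containing it. There is $C=C(\xi,\Theta)$ such that, for every matrix $Y$, any minimizer $\hat\xi$ of $\|Y-S(\cdot)\|_F$ over $\Theta$ satisfies $\|\hat\xi-\xi\|\le C\|Y-S(\xi)\|_F$.
\end{cor}

\begin{proof}
By (i), a generic $\xi$ is the only standard configuration with data $S(\xi)$. By the constant rank theorem, $S$ is then generically an immersion. So $\|S(\xi')-S(\xi)\|_F\ge c\|\xi'-\xi\|$ for $\xi'$ near $\xi$. By uniqueness and compactness, this holds on all of $\Theta$ with a smaller $c>0$. Finally, $\|S(\hat\xi)-S(\xi)\|_F\le2\|Y-S(\xi)\|_F$.
\end{proof}

\begin{remark}
Identifiability is unchanged when constants are added to the profiles. Hence (i) also holds when some genes are in the off stage, $a_{g0}=0$, and the other parameters are generic.

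The proof also applies to chains of $r$ first-order steps, with $r$ rates per gene. One takes $p=(2r+1)d+n-2$ and replaces the numbers $3$ and $j/2$ in the proofs of Lemmas~\ref{lem:delta} and~\ref{lem:monomial} by $r+1$ and $j/r$. Both lemmas then hold when $nd>p$, which implies $n\ge2r+2$. This gives generic identifiability whenever $(n-2r-1)(d-1)\ge2r$.
\end{remark}

\subsection{An example of time reversal}

For $t>0$ put $z=e^{-t}$, and define a decreasing function $\tau(t)$ by $w=e^{-\tau}=1-z$. Then
\begin{equation}\label{eq:example}
\begin{aligned}
s_1&=z^3-3z^2=-2+3w-w^3,&\qquad s_3&=z^2+z=2-3w+w^2,\\
s_2&=z^3-3z=-2+3w^2-w^3,&s_4&=z^2-z=-w+w^2.
\end{aligned}
\end{equation}
All four functions are profiles in both clocks. For these genes no number of cells reveals the direction of time. The identities require rates in exact ratios $1:2:3$. Appendix~\ref{app:B} shows that for suitable samples with $(n,d)=(8,2)$ or $(6,4)$, the ambiguity nevertheless survives every small perturbation.

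\section{Velocity from the distribution of spliced counts}

\subsection{Problem setup}

Theorem~\ref{thm:count} does not say which parameters are exceptional. This matters because common choices, such as zero initial conditions or equal splicing rates, are not generic. We now give an explicit condition, and we allow switching.

A \emph{trajectory} is the spliced part $s:I\to\R^d$ of a solution of \eqref{eq:model} on an interval, where each $\alpha_g$ has finitely many jumps. Between jumps, $s_g$ is a profile. We call gene $g$ \emph{active} if $\dot s_g$ and $\ddot s_g$ are linearly independent functions on each such stage. For $\beta_g\ne\gamma_g$, this says that both exponentials are present. Our condition is
\begin{itemize}
\item[(N)] genes 1 and 2 are active, $\{\beta_1,\gamma_1\}\ne\{\beta_2,\gamma_2\}$, and there is no $\lambda>0$ with $\{\beta_1,\gamma_1,\beta_2,\gamma_2\}\subset\{\lambda,2\lambda,3\lambda\}$.
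\end{itemize}
Nothing is required of the other genes.

\subsection{Uniqueness of the clock along a trajectory}

\begin{thm}[Two genes fix the clock]\label{thm:curve}
Let $s$ be a trajectory satisfying {\rm(N)}, and let $\tilde s$ be any trajectory. There are $\kappa>0$ and a finite set $B$ such that, whenever $s(t)=\tilde s(\tau)$ and $t\notin B$,
$$s(t+h)=\tilde s(\tau+\kappa h)\quad\text{for all sufficiently small }|h|.$$
In particular $v(t)=\kappa\tilde v(\tau)$ at all such points.
\end{thm}

The first two genes of \eqref{eq:example} show that the last part of (N) cannot be dropped. The proof distinguishes whether the plane curve $(s_1,s_2)$ is transcendental or algebraic. Let $\mathcal E$ be the field generated over $\R$ by $t$ and the functions $e^{\mu t}$, $\mu\in\R$.

\begin{lem}\label{lem:trans}
Let $f_1,f_2\in\mathcal E$ be algebraically independent. Suppose that $f_i=\tilde f_i\circ\phi$ on an interval, with $\tilde f_i\in\mathcal E$ and $\phi$ analytic. Then $\phi$ is affine.
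\end{lem}

\begin{proof}
Let $\mu_1,\dots,\mu_k$ be a $\Z$-basis of the group generated by the exponents in $f_1,f_2$. Choose $\tilde\mu_1,\dots,\tilde\mu_l$ likewise for $\tilde f_1,\tilde f_2$. The fields $\R(t,e^{\mu_it})$ and $\R(\phi,e^{\tilde\mu_j\phi})$ have transcendence degrees at most $k+1$ and $l+1$, and both contain $f_1,f_2$. Their compositum therefore has transcendence degree at most $k+l$. If $\phi$ were not affine, the functions $\mu_it$ and $\tilde\mu_j\phi$ would be independent over $\Q$ modulo constants, and (F1) would give at least $k+l+1$.
\end{proof}

\begin{lem}\label{lem:alg}
Let $s_1,s_2$ be algebraically dependent profiles such that $1,s_1,s_2$ are linearly independent. Then $s_g(t)=f_g(e^{-\lambda t})$ for some $\lambda>0$ and polynomials $f_1,f_2$, each with at most two nonconstant terms, such that $\R(f_1,f_2)=\R(z)$.
\end{lem}

Lemma~\ref{lem:alg} is proved in Appendix~\ref{app:A}.

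\begin{proof}[Proof of Theorem~\ref{thm:curve}]
The set $\{(t,\tau):s(t)=\tilde s(\tau)\}$ is definable. Decompose it into finitely many analytic cells, compatibly with the switching times of both trajectories. Since $s_1$ is not constant on any interval, there are no open cells and no horizontal segments. Let $B$ consist of the $t$-coordinates of the point cells and vertical segments. Each remaining cell is the graph of a nonconstant analytic function $\phi$ on an open interval. There $s=\tilde s\circ\phi$, and both trajectories are given by profiles.

We claim that $\phi$ is affine. If $s_1,s_2$ are algebraically independent, this is Lemma~\ref{lem:trans}. Suppose that they are dependent. The derivative of an active gene satisfies exactly one monic homogeneous second-order equation with constant coefficients, and this equation determines the pair of rates. So (N) implies that $1,s_1,s_2$ are linearly independent. Lemma~\ref{lem:alg} now applies to both pairs of profiles, and gives
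$$s_g=f_g(z)=\tilde f_g(w),\qquad z=e^{-\lambda t},\quad w=e^{-\tilde\lambda\phi(t)},\qquad\R(z)=\R(s_1,s_2)=\R(w).$$
Thus $w$ is a fractional linear function of $z$. It has no finite pole, because $f_1$ and $\tilde f_1$ are nonconstant polynomials. Hence $w=A(z-z_0)$. If $z_0=0$, then $\phi$ is affine.

Suppose that $z_0\ne0$. For $g=1,2$, activity gives $f_g=az^k+bz^l+\mathrm{const}$, where $ab\ne0$, $k>l\ge1$, and the rates are $k\lambda,l\lambda$. For $1\le i\le k$, the coefficient of $(z-z_0)^i$ in $f_g$ is
$$z_0^{-i}\binom ki\big(az_0^k+bz_0^l\,r_i\big),\qquad r_i=\binom li\Big/\binom ki .$$
The sequence $r_i$ decreases strictly until it reaches zero, so at most one of these $k$ coefficients vanishes. But $\tilde f_g$ has at most two nonconstant terms. Hence $k\le3$ for both genes, contrary to (N). This proves the claim.

Finally, write $\phi(t)=\kappa t+t_0$. Comparing the second-order equations for $\dot s_1$ gives
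\begin{equation}\label{eq:kappa}
\kappa=\frac{\beta_1+\gamma_1}{\tilde\beta_1+\tilde\gamma_1}.
\end{equation}
So the slope is positive and is the same on every cell.
\end{proof}

The likelihood analysis in \cite[Section 3]{Li2} takes the cell times to be uniformly distributed. No such knowledge is needed for identification.

\begin{cor}\label{cor:noise}
Let $s$ satisfy {\rm(N)}, and let the cell time $t$ have a non-atomic law. Let $Y$ be either $s(t)$ plus independent $N(0,\sigma^2I_d)$ noise, or a vector of conditionally independent Poisson counts with means $s_g(t)\ge0$. Suppose that a trajectory $\tilde s$, sampled at a random time $\tau$ with any law and observed with noise of the same type, gives the same distribution of $Y$. The Gaussian variances need not be assumed equal. Then, for some $\kappa>0$, the pairs $(s(t),v(t))$ and $(\tilde s(\tau),\kappa\tilde v(\tau))$ have the same law.
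\end{cor}

\begin{proof}
In the Gaussian case, compare characteristic functions. If the variances differed, one of the laws of $s(t)$ and $\tilde s(\tau)$ would be a Gaussian convolution of the other, and would have a density. This is impossible for a law carried by a trajectory in $\R^d$, $d\ge2$. So the variances agree, and so do the two laws. In the Poisson case the laws agree because $\mathbb E\prod_g(1-y_g)^{Y_g}=\mathbb Ee^{-y\cdot s(t)}$ for $y\in[0,1]^d$.

We can therefore couple $t$ and $\tau$ so that $s(t)=\tilde s(\tau)$ almost surely. Since $t\notin B$ almost surely, Theorem~\ref{thm:curve} applies.
\end{proof}

A dimension argument of the kind used by Sontag \cite{Sontag} turns Theorem~\ref{thm:curve} into a finite statement, in which only the times need to be generic.

\begin{cor}\label{cor:nine}
In the setting of Section 2, fix any profiles satisfying {\rm(N)}. For $n\ge9$ and generic times $(t_1,\dots,t_n)$, the configuration is identifiable.
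\end{cor}

\begin{proof}
Consider genes 1 and 2 first. By a change of clock, a competing pair can be arranged to have $\tilde\lambda_{11}=1$ and one of $\tilde a_{11},\tilde a_{12}$ in $\{0,1,-1\}$. Such pairs form a definable family of dimension $8$. If a member is not a clock change of $(s_1,s_2)$, then by Theorem~\ref{thm:curve} its curve contains $(s_1,s_2)(t)$ for only finitely many $t$. The time vectors fitted by such members thus form a definable set of dimension at most $8<n$.

Outside this set, we may assume $(\tilde s_1,\tilde s_2)=(s_1,s_2)$. Apply Theorem~\ref{thm:curve} to this pair and itself. Here $\kappa=1$ by \eqref{eq:kappa}, and $s_1$ is not periodic, so $\tilde t_c=t_c$ whenever $t_c\notin B$. Each remaining profile is then determined by five of its values, by (F3).
\end{proof}

\subsection{An example from the RNA velocity workflow}

Suppose that a gene starts from $u=s=0$ with $\alpha>0$ and is switched off at $t_s>0$. Such a gene is always active. In the on stage, $\dot s(0)=0$ and $\ddot s(0)=\alpha\beta\ne0$, so $\dot s$ and $\ddot s$ are independent. In the off stage, $s(t)=s^{\rm on}(t)-s^{\rm on}(t-t_s)$. The map $f\mapsto f-f(\cdot-t_s)$ commutes with differentiation and is invertible on the kernel of $(\partial_t+\beta)(\partial_t+\gamma)$, so it preserves this independence.

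The test problem of \cite[Section 4.3]{Li2} has zero initial conditions, $\beta=(1,1,1)$ and $\gamma=(1.5,1.55,1.6)$. It therefore satisfies (N). Among fits without switching, the exact spliced abundances of nine generic cells determine the velocity of this model up to the unit of time.

\section{Unknown size factors}

\subsection{Problem setup}

Capture efficiency varies from cell to cell. We model this by replacing $s(t)$ with $\rho s(t)$, where $\rho>0$ is unobserved and may depend on $t$ in any way. Only the ray through $s(t)$ is then informative.

This creates a new ambiguity. Suppose that all genes are in the off stage, and that $M$ exceeds all the rates. Then the coordinates of $e^{Mt}s(t)$ are profiles in the reversed time $-t$, with rates $M-\beta_g$ and $M-\gamma_g$. The constant terms of on-stage genes remove this ambiguity.

\subsection{Uniqueness of the clock through Newton polytopes}

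\begin{thm}\label{thm:size}
Let $s$ be a trajectory in which genes 1, 2 and 3 do not switch. Suppose that their nine amplitudes in \eqref{eq:profile} are nonzero and that their six rates are linearly independent over $\Q$. Let $\tilde s$ be any trajectory. There are $\kappa>0$ and a finite set $B$ such that, whenever $s(t)=\rho\tilde s(\tau)$ with $\rho>0$ and $t\notin B$,
$$s(t+h)=\rho\,\tilde s(\tau+\kappa h)\quad\text{for all sufficiently small }|h|.$$
\end{thm}

\begin{proof}
The functions $s_1,s_2,s_3$ are nonconstant polynomials in disjoint sets of algebraically independent variables. Hence $s_1/s_3$ and $s_2/s_3$ are algebraically independent. Decompose the set of pairs $(t,\tau)$ in the statement into cells, as in Theorem~\ref{thm:curve}, and add the zeros of $s_3$ to $B$. On a graph $\tau=\phi(t)$, Lemma~\ref{lem:trans} applied to the two ratios shows that $\phi$ is affine.

Put $y_g=\tilde s_g\circ\phi$. Then $y_1s_2=y_2s_1$. Each $y_g$ has at most three distinct exponents. If it has exactly three, then one of them is $0$ and all its coefficients are constant.

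Let $\Gamma\subset\R$ be the group generated by the exponents of $s_1,s_2,y_1,y_2$. These functions lie in $\R[t][\Gamma]$, a Laurent polynomial ring over $\R[t]$, which has unique factorization. Newton polytopes, taken in $\Gamma\otimes_\Z\R$, add under multiplication. Those of $s_1$ and $s_2$ are triangles spanning planes $\Pi_1,\Pi_2$ with $\Pi_1\cap\Pi_2=\{0\}$. The polytope of a common factor of $s_1,s_2$ is parallel to both planes, so it is a point. Since $s_1$ has constant coefficients, that factor is a unit. It follows that $y_g=Gs_g$ for $g=1,2$, with one nonzero element $G$ of the ring.

The polytope of $y_g$ has dimension at most two, so the polytope of $G$ is parallel to $\Pi_g$ for both $g$. It is therefore a point, and $y_g$ has exactly three exponents. Hence $G=Ce^{\mu t}$ with $C$ constant and
$$\mu\in\{0,\beta_1,\gamma_1\}\cap\{0,\beta_2,\gamma_2\}=\{0\}.$$
So $\rho=1/C$ is constant along the graph, and the slope of $\phi$ is again given by \eqref{eq:kappa}.
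\end{proof}

In particular, the relative velocities satisfy $v_g/s_g=\kappa\tilde v_g/\tilde s_g$ at these points, for every gene with $s_g\ne0$. The coupling in Corollary~\ref{cor:noise} then shows that the law of Poisson counts with means $\rho s_g(t)$ determines the relative velocities up to $\kappa$. This holds for any joint law of $(\rho,t)$ in which $t$ is non-atomic.

\section{Discussion and conclusion}

The spliced values of a single gene carry almost no information about time, since any profile with a large enough range fits them. Several genes are different. A nonlinear change of time must preserve the form \eqref{eq:profile} in all of them at once, and under (N) no such change exists. For finitely many cells without switching, one measurement more than the number of unknowns gives generic global uniqueness, and equality of the two numbers does not.

These are identifiability results, and they depend on the kinetic model being exact. The constant in Corollary~\ref{cor:stable} is not explicit, and it cannot stay bounded near an ambiguous configuration such as \eqref{eq:example} when $\Theta$ contains both fits. We have not carried out numerical experiments, and we do not claim that unspliced counts can be discarded without loss of precision. What the theorems show is that, under their hypotheses, the direction and relative speed of development are already determined by the spliced counts. In principle, the unspliced counts can then be held out and used to test the fitted model.

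Two questions remain open. One is the sharp number of cells and genes when switching times or size factors are also unknown. The other is how much precision is lost at a fixed noise level, which would connect these results with the uncertainty quantification of \cite{Li2}.

\appendix

\section{Proof of some lemmas}\label{app:A}

\begin{proof}[Proof of Lemma~\ref{lem:monomial}]
Write $Z=A_0\bm1+A_1X_{g1}+A_2X_{g2}$ with $A_i\in R$. Fix $l\ge2$ and a derivation $D=X_{lhk}\,\partial/\partial X_{lhk}$ of $R$. Since $Z_c$ is a multiple of a monomial, $DZ_c=\nu_cZ_c$ with $\nu_c\in\Q$. Also $\nu_1=0$. For every real polynomial $P$ and every $c\ne l$,
\begin{equation}\label{eq:PD}
P(\nu_c)Z_c=P(D)A_0+\big(P(D)A_1\big)X_{cg1}+\big(P(D)A_2\big)X_{cg2}.
\end{equation}
Suppose that the $n-1\ge5$ numbers $\nu_c$, $c\ne l$, are not all equal. Choose $P$ equal to $1$ at a least frequent value and $0$ at the other values. The left side of \eqref{eq:PD} then vanishes for at least $3$ indices, but not for all. This is impossible, because any three rows of $(\bm1,X_{g1},X_{g2})$ are independent.

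Thus $\nu_c=\nu_1=0$ for all $c\ne l$, and \eqref{eq:PD} with $P(x)=x$ gives $DA_i=0$. This holds for every choice of $D$, so the $A_i$ are real constants. Since $Z_2$ is a multiple of a monomial, exactly one $A_i$ is nonzero. Since $Z_1=1$, it equals $1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:alg}]
\emph{Step 1: the rates are commensurable.} Let $D$ be an $\R$-linear derivation of the ring spanned by the functions $t^ie^{-\mu t}$. Apply $D$ and $\mathrm d/\mathrm dt$ to a polynomial relation of minimal degree between $s_1$ and $s_2$. This gives
\begin{equation}\label{eq:wedge}
Ds_1/\dot s_1=Ds_2/\dot s_2 .
\end{equation}
We use the derivations $D_0(t^ie^{-\mu t})=it^{i-1}e^{-\mu t}$ and $D_\chi(t^ie^{-\mu t})=\chi(\mu)t^ie^{-\mu t}$, where $\chi:\R\to\Q$ is $\Q$-linear.

Suppose that one profile has the form $a_0+(a_1+a_2t)e^{-\mu t}$ with $a_2\ne0$. For this profile, $\dot s/D_0s=1-\mu a_1/a_2-\mu t$. By \eqref{eq:wedge}, the other profile has the same form, with the same $\mu$ and the same $a_1/a_2$. Then $1,s_1,s_2$ are linearly dependent, which is excluded. So each profile is a constant plus one or two exponentials.

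The rates occurring in $s_1$ and in $s_2$ span the same $\Q$-space. Otherwise some $D_\chi$ would kill exactly one profile, contrary to \eqref{eq:wedge}. Suppose that this space has dimension two. Write $s_1=a_0+a_1e^{-\beta t}+a_2e^{-\gamma t}$, and choose $\chi,\chi'$ dual to the basis $\beta,\gamma$. By \eqref{eq:wedge},
$$D_{\chi'}s_2=\frac{a_2}{a_1}e^{-(\gamma-\beta)t}D_\chi s_2\ne0.$$
A set of two rates is not preserved by a nonzero shift. So $D_\chi s_2$ and $D_{\chi'}s_2$ are single exponentials, with rates $\beta+\eta$ and $\gamma+\eta$ for some $\eta$, and these are the two rates of $s_2$. The missing terms give $\chi(\gamma+\eta)=\chi'(\beta+\eta)=0$. As $\eta$ lies in the span of $\beta,\gamma$, we get $\eta=0$. The displayed identity then makes $1,s_1,s_2$ dependent, again a contradiction.

The space therefore has dimension one. We can write $s_g=f_g(e^{-\lambda t})$, choosing $\lambda$ so that the positive exponents in $f_1,f_2$ have greatest common divisor $1$.

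\emph{Step 2: the polynomials generate $\R(z)$.} By the polynomial form of L\"uroth's theorem \cite[Chapter 1]{Schinzel}, $\R(f_1,f_2)=\R(H)$ for a polynomial $H$, and both $f_g$ are polynomials in $H$. Take $H$ monic with $H(0)=0$, and let $q=\deg H$. It suffices to show that $H=z^q$, since the choice of $\lambda$ then forces $q=1$. This is a classical property of trinomials (compare \cite{FS}), and we include the argument.

Since $1,f_1,f_2$ are independent, one of the polynomials $f=f_g-f_g(0)$ equals $F(H)$ with $\deg F\ge2$ and $F(0)=0$. Write $f=az^k+bz^l$ with $a\ne0$ and $k>l\ge1$, allowing $b=0$. Let $y$ be a complex root of $F'$. Then $H-y$ divides $f'=z^{l-1}(kaz^{k-l}+lb)$.

If $y=0$, every root of $H$ is a common root of $f$ and $f'$. The only possible common root is $0$, so $H=z^q$. If $y\ne0$, then $H-y$ is coprime to $z$, so $q\le k-l$. If $H$ had a second highest term, of degree $q-i$ with $0<i<q$, then $F(H)$ would contain a nonzero term of degree $k-i$. This is impossible since $l<k-i<k$. So again $H=z^q$.
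\end{proof}

\section{Proof of Theorem \ref{thm:count}(ii) and (iii)}\label{app:B}

Assume that the times are distinct, $\lambda_{g1}\ne\lambda_{g2}$ and $a_{g1}a_{g2}\ne0$. The derivatives of $s_g$ with respect to its five parameters form a basis of the kernel of
$$L_g=\partial(\partial+\lambda_{g1})^2(\partial+\lambda_{g2})^2,\qquad\partial=\mathrm d/\mathrm dt.$$
By (F3), the Jacobian of column $g$ of $S$ with respect to these parameters has rank $\min(n,5)$.

\begin{proof}[Proof of (iii)]
If $n\le5$, the implicit function theorem shows that the same data can be fitted with any nearby times. This suffices because $n\ge3$. If $n>5$, work with normalized configurations. The analytic map $S$ has locally constant rank near a generic point. Its fiber through that point is locally a manifold, of dimension at least $p-nd\ge1$ by \eqref{eq:excess}. For fixed times $S$ is an immersion, so the normalized times are not locally constant on this fiber.
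\end{proof}

\begin{proof}[Proof of (ii)]
Here $(n,d)=(8,2)$ or $(6,4)$. Take the first $d$ genes of \eqref{eq:example}. Distinct positive times give two configurations with the same data and opposite orders, one in the clock $t$ and one in the clock $\tau$. It suffices to choose the times so that $S$, as a function of all unnormalized parameters, is a submersion at the first. Every configuration near the second then has an exact fit near the first.

The image of the differential consists of the matrices
$$\big(\psi(t_c)\dot s_g(t_c)+\eta_g(t_c)\big)_{cg},\qquad\psi\text{ a polynomial of degree}<n,\quad\eta_g\in\ker L_g.$$
Replace the values in each column by divided differences, and let all times tend to $t_*>0$. Surjectivity is an open condition. So it suffices that the Taylor polynomials of order $n-1$ at $t_*$ of the functions $\psi\dot s_g+\eta_g$ can be prescribed arbitrarily.

The Taylor polynomials of elements $f\in\ker L_g$ are characterized by $\partial^iL_gf(t_*)=0$ for $0\le i\le n-6$. We must therefore show that the functionals
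$$\psi\mapsto\partial^iL_g(\psi\dot s_g)(t_*),\qquad 1\le g\le d,\quad0\le i\le n-6,$$
are independent. If gene $g$ has rates $\lambda$ and $\mu$, then
$$\partial^iL_g(\psi e^{-\lambda t})=e^{-\lambda t}(\partial-\lambda)^iQ_{\lambda\mu}(\partial)\ddot\psi,\qquad Q_{\lambda\mu}(x)=(x-\lambda)(x+\mu-\lambda)^2.$$
Each functional is thus represented by a polynomial in $\partial$ of degree at most $n-3$ acting on $\ddot\psi$, and we need these polynomials to be independent. As $t_*\to\infty$, the term with the smaller rate dominates in each of them. The relevant cubics are
\begin{align*}
Q_{23}&=(x-2)(x+1)^2,&Q_{13}&=(x-1)(x+2)^2,\\
Q_{12}&=(x-1)(x+1)^2,&Q_{21}&=(x-2)(x-1)^2.
\end{align*}

For $(n,d)=(8,2)$, the rescaled polynomials tend to $(x-2)^iQ_{23}$ and $(x-1)^iQ_{13}$ with $i=0,1,2$. These six are independent because $Q_{23}$ and $Q_{13}$ are coprime cubics.

For $(n,d)=(6,4)$, the polynomials of genes 3 and 4 span the same space as $Q_{12},Q_{21}$ for every $t_*$. Those of genes 1 and 2 tend, after rescaling, to $Q_{23}$ and $Q_{13}$. Of the four cubics, only $Q_{23}$ is nonzero at $x=1$. Dividing the other three by $x-1$ gives $(x+2)^2$, $(x+1)^2$ and $(x-1)(x-2)$, whose coefficient determinant is
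$$\det\begin{pmatrix}1&4&4\\1&2&1\\1&-3&2\end{pmatrix}=-17\ne0.$$
In both cases the functionals are independent for all large $t_*$.
\end{proof}

\end{document}
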